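# Binary confounders are least favorable for transporting confounding bias from an auxiliary population

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrumental variable (IV) in an auxiliary population reveals the confounding bias there, and the equi-confounding assumption carries this bias to a target population that has no IV. We ask how wrong such a correction can be when the populations share a confounder but have different intercepts in a logistic treatment model, and which confounder does the most damage. We prove that the confounding covariance, as a function of the treatment prevalence, is a unique signed mixture of the curves generated by binary confounders with the maximal odds ratio. The mixture has mass at most the total variation of the outcome regression, and is nonnegative when that regression is nondecreasing. A binary confounder is therefore exactly least favorable for every linear transport rule, at every confounding strength and for any number of IV levels. The worst-case bias is the maximum of an explicit function of one variable. We also derive bounds that valid confidence intervals cannot uniformly improve when covariates are continuous, a condition on treatment prevalences that rules out equi-confounding under monotonicity, and the minimax scale for transporting bias.

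## 1. Introduction

Confounding bias that cannot be measured in one population can sometimes be measured in another. For example, cigarette price is a useful instrumental variable (IV) for smoking among people with lower incomes, but is weak among people with higher incomes. Li et al. (2024) proposed to learn the covariance between the treatment and the control potential outcome in the first group, and to subtract it from the treatment-outcome covariance in the second. Their equi-confounding assumption states that this confounding covariance is the same in both groups given covariates. It holds if a shared confounder enters the treatment probability additively. Their Remark 1 considers equating the regression biases instead, and rejects that rule using an example with a binary confounder.

That remark raises a question: is anything lost by judging a transport rule on binary confounders alone? The question matters under a logistic treatment model, where neither rule is exact and the error depends on the entire unknown distribution of the confounder. A rule tuned to binary confounders might be badly biased by a confounder with many levels.

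Binary confounders have long been used in sensitivity analysis for a single population (Cornfield et al., 1959; Rosenbaum and Rubin, 1983). Under the logistic model of Rosenbaum (1987), Rosenbaum and Krieger (1990) showed that a binary covariate is the worst case for two-sample permutation tests. Wang and Krieger (2006) reached a related conclusion for matched pairs, and the bounding factor of Ding and VanderWeele (2016) is also attained in the binary case. These are the closest results to ours. They concern the largest possible confounding in one population. A transport error, however, is a contrast of biases across several groups, with weights of both signs and with each group's treatment prevalence held fixed. Increasing the confounding need not increase such a contrast, and the usual moment argument only bounds the number of confounder levels by a quantity that grows with the number of groups.

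A second literature extrapolates from the treatment prevalences generated by an IV to other prevalences (Heckman and Vytlacil, 2005). Brinch et al. (2017) used polynomial marginal treatment responses, Mogstad et al. (2018) used linear programs over a class of responses chosen by the analyst, and Tan et al. (2026) obtained sharp bounds by optimal transport. These methods do not determine which responses a bounded logistic confounder can generate. Olivas-Martinez and Tchetgen Tchetgen (2026) combined an IV with a marginal sensitivity model in each IV stratum. Their model bounds confounding in each stratum without requiring a common log odds ratio, whereas that common term is what permits transport here.

We show that nothing is lost. Our main result represents the whole confounding curve of an arbitrary bounded confounder as a mixture of binary curves, with no increase in either sensitivity parameter. These binary curves are centered sections of the copula of Plackett (1965). The representation can fail for other links, and its proof uses a second-order differential identity for the logistic model. It yields the exact worst-case bias of every linear transport rule, including both rules above.

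Section 2 sets up the model and states the representation. Section 3 derives worst-case biases and bounds, and compares transport scales. Section 4 returns to the smoking example, and Section 5 discusses limitations. All proofs are in the supplementary material that follows.

## 2. Notation, assumptions, and representation

Let $R=0$ indicate the target population and $R=1$ the auxiliary population. We observe covariates $V$, a binary treatment $X$, and an outcome $Y=XY_1+(1-X)Y_0$. The unmeasured confounder $U$ may have any dimension. In the auxiliary population there is an IV $Z\in\{1,\ldots,J\}$. We set $Z=0$ in the target population, so that $Z$ labels $J+1$ groups. The estimand is
$$
\tau=E(Y_1-Y_0\mid R=0).
$$
Table 1 collects the notation. We write $\bar p=1-p$ and often suppress the argument $V$. Throughout, outcomes are integrable, and $p_z(V)$ and $\Pr(Z=z\mid V)$ are bounded away from 0 and 1.

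**Table 1.** Main notation.

| Notation | Definition | Description |
|---|---|---|
| $p_z(V)$ | $\Pr(X=1\mid V,Z=z)$ | Treatment prevalence in group $z$ |
| $\pi_z(V)$ | $\Pr(Z=z\mid V,R=1)$ | Distribution of the IV |
| $\sigma_R^2(V)$ | $\mathrm{Var}(X\mid V,R)$ | Treatment variance |
| $\beta_R(V)$ | $E(Y_1-Y_0\mid V,R)$ | Conditional causal effect |
| $\beta_R^{\rm ols}(V)$ | $\mathrm{Cov}(X,Y\mid V,R)/\sigma_R^2(V)$ | Regression coefficient |
| $\rho_z(V)$ | $\mathrm{Cov}\{X,Y-\beta_R(V)X\mid V,Z=z\}$ | Confounding covariance in group $z$ |

### 2.1 Preliminary assumptions

We keep the IV conditions of Li et al. (2024). The last is a no-interaction condition of Wang and Tchetgen Tchetgen (2018).

**Assumption 1 (Auxiliary IV).** (i) $Y_x\perp\!\!\!\perp X\mid V,U,R$ for $x=0,1$. (ii) $Z\perp\!\!\!\perp U\mid V,R=1$ and $Z\perp\!\!\!\perp Y\mid X,V,U,R=1$, and $p_1(V),\ldots,p_J(V)$ are not all equal. (iii) $E(Y_1-Y_0\mid V,U,R)=\beta_R(V)$.

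In place of equi-confounding, we assume a common mechanism. Fix $\Gamma>1$ and put $\theta=\Gamma-1$.

**Assumption 2 (Shared logistic confounder).** (i) $U\perp\!\!\!\perp R\mid V$. (ii) $E(Y_0\mid V,U,R)=\zeta_0(V,U)+\zeta(V)R$. (iii) For $z=0,\ldots,J$,
$$
\operatorname{logit}\Pr(X=1\mid V,U,Z=z)=\alpha_z(V)+h(V,U),\qquad 0\le h(V,U)\le\log\Gamma .
$$

Parts (i) and (ii) come from Example 1 of Li et al. (2024). Part (iii) is Rosenbaum's model with group-specific intercepts. All the functions are unknown.

**Assumption 3 (Outcome association).** For each $v$, the function $m_v(t)=E\{\zeta_0(V,U)\mid V=v,\ h(V,U)=t\}$ has a version on $[0,\log\Gamma]$ with total variation at most $\Delta$.

If $m_v$ is monotone, then $\Delta$ simply bounds its range. If $U$ is binary and affects the treatment, then $\Delta$ bounds the difference in mean outcome between its two levels. Let $\mathcal M(\Gamma,\Delta)$ denote the set of full-data laws satisfying Assumptions 1–3.

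For a random variable $H\in[0,\log\Gamma]$ and a function $m$, define the *confounding curve*
$$
\rho(p)=\mathrm{Cov}\big[\operatorname{expit}\{\alpha(p)+H\},\,m(H)\big],\qquad 0<p<1, \tag{1}
$$
where $\alpha(p)$ solves $E\operatorname{expit}(\alpha+H)=p$.

**Lemma 1.** Under Assumptions 1 and 2, $\beta_1$ and $\rho_1,\ldots,\rho_J$ are identified, and
$$
\beta_0=\beta_0^{\rm ols}-\frac{\rho_0}{\sigma_0^2},\qquad
\mathrm{Cov}(X,Y_0\mid V,R=0)=\rho_0,\qquad
\mathrm{Cov}(X,Y_0\mid V,R=1)=\sum_{z=1}^J\pi_z\rho_z .
$$
Given $V=v$, we have $\rho_z=\rho(p_z)$ for $z=0,\ldots,J$, where $\rho$ is the curve (1) with $H=h(v,U)$ and $m=m_v$.

The IV therefore supplies $J$ points on one curve, and the target effect requires one more.

### 2.2 Representation by binary confounders

Take $D\sim\mathrm{Bernoulli}(\lambda)$, $H=D\log\Gamma$, and $m(H)=D$. At prevalence $p$, the $2\times2$ table of $(X,D)$ has margins $(p,\lambda)$ and odds ratio $\Gamma$. Its covariance $g$ solves $g=\theta(p\bar\lambda-g)(\bar p\lambda-g)$. The admissible root is
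$$
g(p,\lambda)=\frac{L-\sqrt{L^2-4p\bar p\lambda\bar\lambda}}{2},\qquad L=p\bar\lambda+\bar p\lambda+\frac1\theta . \tag{2}
$$
The function $p\lambda+g(p,\lambda)$ is Plackett's copula with parameter $\Gamma$. Note that $0\le g(p,\lambda)\le p\bar p$ and $g(p,0)=g(p,1)=0$.

**Theorem 1.** Let $H$ have any distribution on $[0,\log\Gamma]$, and let $m$ have total variation at most $\Delta$. There is a unique finite signed measure $\nu$ on $(0,1)$ such that
$$
\rho(p)=\int g(p,\lambda)\,\nu(d\lambda)\qquad\text{for all }0<p<1. \tag{3}
$$
Its total variation norm satisfies $\|\nu\|\le\Delta$. If $m$ is nondecreasing, then $\nu\ge0$.

A single measure $\nu$ serves all prevalences at once. This is not a consequence of linearity: because $\alpha(p)$ depends on the distribution of $H$, the curve (1) is nonlinear in that distribution. The proof instead shows that, for a threshold function $m$, the curve of a confounder with three or more levels is, to second order, an average of neighboring curves that obey the same bound $\Gamma$.

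**Remark 1.** The bound $\|\nu\|\le\Delta$ can fail if $\Delta$ bounds only the range of a nonmonotone $m$. The reduction to binary confounders can also fail if the logistic link is replaced by another distribution function, even for monotone $m$. Section S3 gives both counterexamples.

**Remark 2.** In the terminology of Heckman and Vytlacil (2005), $\rho'(p)$ is the centered marginal treatment response for $Y_0$. Theorem 1 thus derives a class of responses for the programs of Mogstad et al. (2018) from $(\Gamma,\Delta)$. It is the smallest closed convex class that is valid, because each curve $\pm\Delta g(\cdot,\lambda)$ itself arises in the model.

## 3. Worst-case bias and bounds

### 3.1 Linear transport rules

For bounded measurable weights $w=\{w_1(V),\ldots,w_J(V)\}$, consider replacing $\rho_0$ by $\sum_zw_z\rho_z$. The resulting estimand is
$$
\tau^w=E\bigg(\beta_0^{\rm ols}-\frac{1}{\sigma_0^2}\sum_{z=1}^Jw_z\rho_z\ \bigg|\ R=0\bigg).
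$$
The weights may be negative and may depend on the law of $(X,Z,V)$. The equi-confounding estimand of Li et al. (2024) has $w_z=\pi_z$. The regression-scale rule in their Remark 1 has $w_z=\pi_z\sigma_0^2/\sigma_1^2$. Define
$$
b_w(V)=\frac{\Delta}{\sigma_0^2}\max_{0\le\lambda\le1}\bigg|g(p_0,\lambda)-\sum_{z=1}^Jw_z\,g(p_z,\lambda)\bigg|,\qquad B(w)=E\{b_w(V)\mid R=0\}. \tag{4}
$$

**Theorem 2.** Fix the law of $(X,Z,V)$ and any weights $w$. The maximum of $|\tau^w-\tau|$ over the members of $\mathcal M(\Gamma,\Delta)$ with this law equals $B(w)$. It is attained with a binary $U$, and the bias can have either sign.

A search over all confounder distributions and outcome regressions is thereby reduced to a search over one prevalence $\lambda$ at each covariate value. Minimizing the worst-case bias amounts to approximating $g(p_0,\cdot)$ uniformly on $[0,1]$ by $J$ known functions.

**Example 1.** Let $J=2$, fix $V$, and let $\Gamma\to1$. The equi-confounding rule has
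$$
b_w=\frac{\Delta\theta}{4}\bigg|1-\frac{\pi_1p_1\bar p_1+\pi_2p_2\bar p_2}{p_0\bar p_0}\bigg|+O(\theta^2).
$$
The regression-scale rule has
$$
b_w=\frac{\Delta\theta}{4}\,\frac{\pi_1\pi_2(p_1-p_2)^2}{\sigma_1^2}+O(\theta^2).
$$
Both pool the two IV arms. Alternatively, one can draw a line through the two points $\{p_z,\rho_z/(p_z\bar p_z)\}$ and read off the target regression bias at $p_0$. This corresponds to a quadratic marginal treatment response, in the spirit of Brinch et al. (2017). Its worst-case bias is
$$
b_w=\frac{\Delta\theta^3}{16}\,|p_0-p_1|\,|p_0-p_2|+O(\theta^4).
$$
The gain comes at a cost in variance when $p_1$ and $p_2$ are close.

### 3.2 Bounds and their optimality

For each covariate value, let $\rho_{\min}$ and $\rho_{\max}$ be the minimum and maximum of $\int g(p_0,\lambda)\,\nu(d\lambda)$ over signed measures satisfying
$$
\|\nu\|\le\Delta,\qquad \int g(p_z,\lambda)\,\nu(d\lambda)=\rho_z\quad(z=1,\ldots,J). \tag{5}
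$$
Put
$$
\tau_{\min}=E(\beta_0^{\rm ols}-\rho_{\max}/\sigma_0^2\mid R=0),\qquad
\tau_{\max}=E(\beta_0^{\rm ols}-\rho_{\min}/\sigma_0^2\mid R=0).
$$
A mixture in (5) need not be the curve of a single confounder, so this interval may be larger than the identified set. With continuous covariates, however, valid inference cannot in general exploit the difference.

**Theorem 3.** Let $P$ be an observed-data law generated by $\mathcal M(\Gamma,\Delta)$.

(i) We have
$$
\tau\in[\tau_{\min},\tau_{\max}]=\bigcap_w\big[\tau^w-B(w),\ \tau^w+B(w)\big].
$$

(ii) Suppose that, under $P$, the law of $V$ has no atoms, $Y$ takes two values, and $E(Y\mid X,Z,V)$ is at least $2\Delta$ away from both values. Let $\mathcal C_n$ be a confidence interval based on $n$ independent observations that covers $\tau$ with probability at least $1-a$ under every law in $\mathcal M(\Gamma,\Delta)$. Then, for every $n$,
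$$
P^n(\tau'\in\mathcal C_n)\ge1-a\qquad\text{for all }\tau'\in[\tau_{\min},\tau_{\max}].
$$
In particular, $\mathcal C_n$ contains the whole interval with probability at least $1-2a$.

By part (i), the half-length of the interval is at most $\inf_wB(w)$. Equality holds when $\rho_1=\cdots=\rho_J=0$, since $\tau^w$ then does not depend on $w$. This case, and the outcome conditions in part (ii), occur when $Y=\pm2\Delta$ is an independent fair coin. Hence, for every design with atomless $V$, nonlinear procedures cannot improve on the worst-case half-length $\inf_wB(w)$. Analogous optimality of linear procedures is classical for convex models (Donoho, 1994). Here Theorem 1 supplies the convex hull.

### 3.3 Comparison

We now compare the scales on which a single bias can be transported. For monotone $m$, the parameter $\Delta$ drops out. Define
$$
s_+(p)=\frac{p\bar p}{1+\theta p},\qquad s_-(p)=\frac{p\bar p}{1+\theta\bar p},\qquad
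s_\Gamma(p)=\frac{p\bar p}{\sqrt{\Gamma+\theta^2p\bar p}} .
$$

**Corollary 1.** Consider all curves (1) with $m$ monotone and $\rho\not\equiv0$. Fix $p\ne p'$.

(i) The possible values of $\rho(p)/\rho(p')$ form the open interval with endpoints $s_+(p)/s_+(p')$ and $s_-(p)/s_-(p')$.

(ii) The equality $\rho(p)=\rho(p')$ is possible if and only if
$$
\frac1\Gamma<\frac{p}{1-p}\cdot\frac{p'}{1-p'}<\Gamma. \tag{6}
$$

(iii) The multiplier $c>0$ minimizing the worst case of $|\log\{c\rho(p')/\rho(p)\}|$ is $s_\Gamma(p)/s_\Gamma(p')$.

Part (iii) recommends transporting $\rho(p)/s_\Gamma(p)$. As $\Gamma\to1$, this is the regression bias $\rho(p)/(p\bar p)$. As $\Gamma\to\infty$, it becomes proportional to $\rho(p)/\sqrt{p\bar p}$, the correlation scale. The covariance scale does not arise for any $\Gamma$. This does not conflict with Li et al. (2024), whose rule is exact under an additive shift of the treatment probability. It shows that the preferred scale depends on the link.

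Part (ii) resembles a Cornfield condition, in that equal covariances require a sufficiently strong confounder. It also applies to pooled arms. If $p_0<p_z$ and $p_0p_z/(\bar p_0\bar p_z)\le1/\Gamma$ for all $z\ge1$, then $0<\rho_0/\rho_z<1$ for all $z\ge1$. Equi-confounding then fails, and its correction is too large. This condition can be checked without outcome data.

## 4. Application

Li et al. (2024) report 1123 smokers among 4198 target subjects and 7834 smokers among 18603 auxiliary subjects. The prevalences are 0.268 and 0.421. We use these counts only as an illustration, ignoring covariates and treating the auxiliary population as one group with a single prevalence.

Equi-confounding multiplies the auxiliary regression bias by $\sigma_1^2/\sigma_0^2=1.244$. Table 2 gives the multipliers that a shared monotone logistic confounder can produce, according to Corollary 1.

**Table 2.** Ratio of the target regression bias to the auxiliary regression bias.

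| $\Gamma$ | Possible values | Minimax multiplier |
|---|---|---|
| 1.5 | (0.944, 1.068) | 1.004 |
| 2 | (0.911, 1.121) | 1.011 |
| 3 | (0.875, 1.200) | 1.025 |
| 5 | (0.844, 1.297) | 1.046 |

By (6), the value 1.244 requires $\Gamma>3.76$. At $\Gamma=2$, it overstates the target bias by between 11% and 37%, whatever the distribution of the confounder.

## 5. Discussion

Under a shared logistic mechanism, binary confounders determine the worst case of every linear functional of the confounding curve. The result is not restricted to the control outcome. For example, if Assumption 1(iii) fails, the bias of the Wald ratio between arms $z$ and $z'$ is $\{\tilde\rho(p_z)-\tilde\rho(p_{z'})\}/(p_z-p_{z'})$, where $\tilde\rho$ is the curve (1) of the treatment effect. Theorem 1 applies to this curve as well.

Several questions remain open. First, our results concern identification and lower bounds for inference. The multiply robust estimator of Li et al. (2024) covers the weights $w_z=\pi_z$ with a binary IV, but we have not developed estimators for general weights or for the nonsmooth bounds in Theorem 3. Second, we have not characterized the exact identified set, which could give shorter intervals when $V$ is discrete. Finally, we do not know whether the reduction holds for the probit link, or what replaces it when the distribution of $U$ differs between populations.

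## Supplementary material

### S1. Proof of Lemma 1

Assumptions 1 and 2 give $U\perp\!\!\!\perp Z\mid V$ and
$$
E(Y\mid X,Z,V,U)=\beta_R(V)X+\zeta_0(V,U)+\zeta(V)R .
$$
Thus $E(Y-\beta_1X\mid V,Z=z)$ is the same for all $z\ge1$. This identifies $\beta_1$ as the Wald ratio between any two arms with different prevalences, and hence identifies $\rho_1,\ldots,\rho_J$.

The same display gives
$$
\rho_z=\mathrm{Cov}(X,\zeta_0\mid V,Z=z)=\mathrm{Cov}\{\operatorname{expit}(\alpha_z+h),\zeta_0\mid V\}=\rho(p_z),
$$
where the last step conditions on $h$. By Assumption 1(i), $\mathrm{Cov}(X,Y_0\mid V,R)=\mathrm{Cov}(X,\zeta_0\mid V,R)$. Since $E(\zeta_0\mid V,Z)$ does not depend on $Z$, the law of total covariance gives the two covariance formulas. The formula for $\beta_0$ follows from the definition of $\rho_0$. ∎

### S2. Proof of Theorem 1

A *configuration* consists of levels $h_1\le\cdots\le h_K$ with $h_K-h_1\le\log\Gamma$, probabilities $\lambda_1,\ldots,\lambda_K$, and a cut $r\in\{0,\ldots,K\}$. It represents a pair $(H,D)$ that equals $\{h_i,1(i>r)\}$ with probability $\lambda_i$. Its curve is
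$$
\rho(p)=C(p)-p\sum_{i>r}\lambda_i,\qquad C(p)=\sum_{i>r}\lambda_i\operatorname{expit}\{\alpha(p)+h_i\}.
$$
The curve is unchanged by a common shift of the levels. By the implicit function theorem, it is smooth in $(\lambda,h)$.

#### S2.1 A differential identity

Fix a configuration with distinct levels, positive probabilities, and $1\le r<K$. Put
$$
a_i=\frac{\lambda_i}{4\sinh^2\{(h_i-h_r)/2\}}\qquad(i\ne r).
$$
Define the following directional derivatives, with coefficients frozen at this configuration:
$$
\partial_i=\sqrt{a_i}\Big(\frac{\partial}{\partial\lambda_i}-\frac{\partial}{\partial\lambda_r}\Big)\quad(i\ne r),\qquad
\partial_r=\frac1{\sqrt{\lambda_r}}\frac{\partial}{\partial h_r}.
$$

**Lemma S1.** There is a direction $(\dot\lambda,\dot h)$ with $\sum_i\dot\lambda_i=0$ whose directional derivative $\partial_*$ has the following properties.

(a) For every $p\in(0,1)$, we have $\sum_{i=1}^K\partial_i^2\rho(p)+\partial_*\rho(p)=0$. Moreover, $\partial_r\rho(p)<0$.

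(b) If $r\ge2$, then $\dot h_K\le\dot h_1$.

*Proof.* **Step 1: a rational parametrization.** Replace $\alpha$ by $s=\operatorname{expit}(\alpha+h_r)$, with $h_r$ fixed at its unperturbed value. Primes denote derivatives in $s$. Let $q(s)=s(1-s)$ and $e_i(s)=\operatorname{expit}(\alpha+h_i)$. Then $e_r=s$, and $\partial e_i/\partial h_i=qe_i'$ for all $i$.

For $i\ne r$, put $x_i=1/(1-e^{h_i-h_r})$. Direct calculation gives
$$
e_i=\frac{(x_i-1)s}{x_i-s},\qquad e_i-s=\frac{q(s)}{s-x_i},\qquad e_i'=\frac{-q(x_i)}{(s-x_i)^2},\qquad a_i=-\lambda_iq(x_i). \tag{S1}
$$
The poles are ordered as
$$
x_{r+1}<\cdots<x_K<0<1<x_1<\cdots<x_{r-1}.
$$
Let $F=\sum_{i>r}\lambda_ie_i$, $G=\sum_{i\le r}\lambda_ie_i$, and $S=F+G$. Then $C\{S(s)\}=F(s)$, and
$$
F'=\sum_{i>r}\frac{a_i}{(s-x_i)^2},\qquad G'=\lambda_r+\sum_{i<r}\frac{a_i}{(s-x_i)^2}.
$$

Let $\partial$ be any directional derivative in $(\lambda,h)$. It acts on $F,G,S$ at fixed $s$ and on $C$ at fixed $p$. Differentiating $C\{S(s)\}=F(s)$ once and twice gives, at $p=S(s)$,
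$$
S'\,\partial C=G'\,\partial F-F'\,\partial G, \tag{S2}
$$
$$
S'\,\partial^2C=S'\,\partial^2F-F'\,\partial^2S-2(\partial F)'\,\partial S+\Big\{\frac{F'}{S'}(\partial S)^2\Big\}'. \tag{S3}
$$

**Step 2: the second derivatives.** For $i\ne r$,
$$
\partial_iS=\frac{\sqrt{a_i}\,q}{s-x_i},\qquad \partial_iF=\sqrt{a_i}\,e_i\,1(i>r),\qquad \partial_i^2S=\partial_i^2F=0 .
$$
For $i=r$,
$$
\partial_rS=\sqrt{\lambda_r}\,q,\qquad \partial_r^2S=qq',\qquad \partial_rF=\partial_r^2F=0.
$$
By (S2), $\partial_r\rho=\partial_rC=-\sqrt{\lambda_r}\,qF'/S'<0$.

The directions were scaled so that $\sum_i(\partial_iS)^2=q^2S'$. Summing (S3) and using (S1) therefore gives
$$
\begin{aligned}
S'\sum_i\partial_i^2C&=-F'qq'+2q\sum_{i>r}\frac{a_iq(x_i)}{(s-x_i)^3}+(F'q^2)'\\
&=q\sum_{i>r}\frac{a_i}{(s-x_i)^2}\Big\{q'(s)-2\,\frac{q(s)-q(x_i)}{s-x_i}\Big\}=-qN,
\end{aligned} \tag{S4}
$$
where
$$
N(s)=\sum_{i>r}\frac{a_i(1-2x_i)}{(s-x_i)^2}.
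$$

**Step 3: the complex zeros of $F'$ and $G'$.** Neither function has a real zero. For $\omega\ne0$ with $\operatorname{Re}\omega\ge0$, and for $d\ge0$, the number
$$
\frac{\omega}{(\omega+d)^2}=\frac1{\omega+2d+d^2/\omega}
$$
is nonzero and has nonnegative real part. The real part is positive if $d>0$ or $\operatorname{Re}\omega>0$. This is the positive-real property familiar from network theory (Brune, 1931).

Apply it to the terms of $(s-x_K)F'(s)$, with $\omega=s-x_K$ and $d=x_K-x_i$. It follows that every zero of $F'$ has $\operatorname{Re}s<x_K$. If $r\ge2$, apply it with $\omega=x_1-s$ and $d=x_i-x_1$ to obtain
$$
\operatorname{Re}\{(x_1-s)G'(s)\}>0\qquad\text{when }\operatorname{Re}s<x_1. \tag{S5}
$$
If $r=1$, then $G'$ is a positive constant. In both cases $F'$ and $G'$ have no common zero.

**Step 4: construction of the direction.** The rational function $\Xi=N/(F'G')$ is finite at infinity and at every $x_i$, and it vanishes at $x_i$ for $i<r$. Its poles lie at zeros of $F'$ or $G'$, with order at most the multiplicity of the zero. Let $\psi$ be the sum of its principal parts at the zeros of $F'$. This is a real rational function that vanishes at infinity. Set
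$$
\dot F=qF'\psi,\qquad \dot G=qG'(\psi-\Xi).
$$
Then
$$
G'\dot F-F'\dot G=qN. \tag{S6}
$$

The function $\dot F$ vanishes at 0, is bounded at infinity, and has poles only at the $x_i$ with $i>r$, each of order at most two. The real rational functions with these properties form a space of dimension $2(K-r)$, with basis $\{e_i,qe_i':i>r\}$.

Likewise, $\dot G$ vanishes at 0, is $O(s^2)$ at infinity, and has finite poles only at the $x_i$ with $i<r$, each of order at most two. The corresponding space has dimension $2r$ and basis $\{e_i,qe_i':i\le r\}$.

Hence there are real numbers $\dot\lambda_i,\dot h_i$ such that
$$
\dot F=\sum_{i>r}(\dot\lambda_ie_i+\lambda_i\dot h_iqe_i'),\qquad
\dot G=\sum_{i\le r}(\dot\lambda_ie_i+\lambda_i\dot h_iqe_i'). \tag{S7}
$$
That is, $\dot F=\partial_*F$ and $\dot G=\partial_*G$. Evaluating at $s=1$ gives $\sum_{i>r}\dot\lambda_i=\sum_{i\le r}\dot\lambda_i=0$.

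By (S2), (S4), and (S6), the operator $\sum_i\partial_i^2+\partial_*$ annihilates $C(p)$. It also annihilates $\sum_{i>r}\lambda_i$. This proves (a).

**Step 5: the direction does not increase the range.** Let $r\ge2$. Comparing the coefficients of the double poles in (S7) gives
$$
\dot h_K=\psi(x_K),\qquad \dot h_1=\psi(x_1)-\Xi(x_1)=\psi(x_1).
$$
For $i>r$, put $d_i=x_K-x_i\ge0$. Define
$$
T(s)=\frac{\sum_{i>r}a_id_i(s-x_i)^{-2}}{(s-x_K)F'(s)},\qquad Q(s)=\frac1{(x_1-s)G'(s)} .
$$
Both functions are $O(1/s)$ at infinity. The only poles of $T$ are at zeros of $F'$. By (S5), $Q$ is analytic with positive real part on $\operatorname{Re}s<x_1$. Also,
$$
\Xi=\frac{1-2x_K+2(s-x_K)T}{G'} .
$$

For real $x$, we have $\psi(x)=\sum_c\operatorname{Res}_{s=c}\Xi(s)/(x-s)$, where $c$ ranges over the zeros of $F'$. The term $(1-2x_K)/G'$ is analytic at these points. Therefore
$$
\begin{aligned}
\dot h_1-\dot h_K&=\sum_c\operatorname{Res}_{s=c}\frac{(x_1-x_K)\,\Xi(s)}{(x_1-s)(s-x_K)}
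=2(x_1-x_K)\sum_c\operatorname{Res}_{s=c}TQ\\
&=\frac{x_1-x_K}{\pi}\int_{-\infty}^\infty (TQ)(x_K+\mathrm it)\,dt ,
\end{aligned}
$$
where the last step closes the line $\operatorname{Re}s=x_K$ to the left.

The function $T(2x_K-s)Q(s)$ is analytic on $\operatorname{Re}s\le x_K$ and is $O(s^{-2})$, so its integral along this line is zero. On the line, $T(2x_K-s)$ is the complex conjugate of $T(s)$. Adding the two integrals and taking real parts yields
$$
\dot h_1-\dot h_K=\frac{2(x_1-x_K)}{\pi}\int_{-\infty}^\infty\operatorname{Re}T(x_K+\mathrm it)\,\operatorname{Re}Q(x_K+\mathrm it)\,dt. \tag{S8}
$$

It remains to show that $\operatorname{Re}T\ge0$ on the line. For $t\ne0$, let $u_i=(d_i+\mathrm it)^{-2}$, and let a star denote complex conjugation. Then $T=\sum a_id_iu_i/(\mathrm it\sum a_iu_i)$, and
$$
\operatorname{Im}(u_iu_j^*)=2t\,|u_iu_j|^2(d_i-d_j)(d_id_j+t^2).
$$
Consequently,
$$
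\operatorname{Re}T(x_K+\mathrm it)=\frac{2\sum_{r<i<j}a_ia_j|u_iu_j|^2(d_i-d_j)^2(d_id_j+t^2)}{\big|\sum_{i>r}a_iu_i\big|^2}\ge0 .
$$
Thus (S8) is nonnegative, which proves (b). ∎

#### S2.2 A maximum principle

**Lemma S2.** For any $t_1,\ldots,t_M\in(0,1)$ and real $c_1,\ldots,c_M$, the curve of every configuration satisfies
$$
\sum_jc_j\rho(t_j)\le\max_{0\le\lambda\le1}\sum_jc_j\,g(t_j,\lambda). \tag{S9}
$$

*Proof.* Fix $K_0$ and $\epsilon>0$, and let
$$
\Phi=\sum_j\{c_j\rho(t_j)+\epsilon\rho(t_j)^2\}.
$$
Up to a common shift, the configurations with at most $K_0$ levels form a finite union of compact sets. Among those maximizing $\Phi$, choose one with the fewest levels, say $K$.

Its probabilities are positive, and it has no tied levels on the same side of the cut, since such levels could be merged. If $h_r=h_{r+1}$, its curve is a convex combination of the two curves obtained by merging these levels and placing the result on either side of the cut. Because $\Phi$ is convex in the curve, one of those smaller configurations would also be a maximizer. So all levels are distinct.

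If $r\in\{0,K\}$, the curve is $0=g(\cdot,0)$. Suppose that $1\le r<K$. We rule out two cases.

*Case 1: $K\ge3$.* Replacing $(H,D,t_j)$ by $(-H,1-D,1-t_j)$ preserves the values of the curve and changes $r$ to $K-r$. We may therefore assume $r\ge2$. The directions $\partial_1,\ldots,\partial_K$ then leave $h_1$ and $h_K$ fixed, so small steps of either sign are feasible. By Lemma S1(b), a small positive step in the direction $\partial_*$ is also feasible.

*Case 2: $K=2$ and $h_2-h_1<\log\Gamma$.* Small steps in all these directions are feasible because the range constraint is slack.

In either case, maximality gives $\partial_i^2\Phi\le0$ for all $i$ and $\partial_*\Phi\le0$. But Lemma S1(a) gives
$$
\sum_i\partial_i^2\Phi+\partial_*\Phi=2\epsilon\sum_j\sum_i\{\partial_i\rho(t_j)\}^2>0,
$$
a contradiction.

The maximizing curve is therefore $g(\cdot,\lambda)$ for some $\lambda\in[0,1]$. So (S9) holds with an additional term $M\epsilon$ on the right for all configurations with at most $K_0$ levels. Since $\epsilon$ and $K_0$ are arbitrary, the lemma follows. ∎

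#### S2.3 Completion of the proof

**Existence.** First let $m$ be nondecreasing with values in $[0,1]$, and let $H$ be arbitrary. Fix $u$ and put $D=1\{m(H)>u\}$. Rounding $H$ down to a multiple of $\delta$ while keeping $D$ gives a configuration, possibly with a tie across the cut. The rounding increases $\alpha(p)$ by at most $\delta$, and so changes $\alpha(p)+H$ by at most $\delta$. Letting $\delta\to0$ shows that (S9) holds for the curve of $(H,D)$. Since $m(H)=\int_0^11\{m(H)>u\}\,du$ and (1) is linear in $m$, (S9) also holds for the curve of $(H,m)$.

By the separating hyperplane theorem, the vector $\{\rho(t_j)\}_j$ lies in the convex hull of the compact set of vectors $\{g(t_j,\lambda)\}_j$, $0\le\lambda\le1$. Hence the probability measures on $[0,1]$ that satisfy (3) at $t_1,\ldots,t_M$ form a nonempty weakly closed set. These sets have the finite intersection property. By weak compactness, one probability measure satisfies (3) at every $p$. Its mass at 0 and 1 can be discarded because $g$ vanishes there.

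For general $m$, write $m=m(0)+m_+-m_-$, where $m_\pm$ are nondecreasing, vanish at 0, and have ranges summing to at most $\Delta$. Rescale and apply the preceding result to each part. This gives (3) with $\|\nu\|\le\Delta$. If $m$ is nondecreasing, then $m_-=0$ and $\nu\ge0$.

**Uniqueness.** Write $g(p,\lambda)=p\bar p\lambda\bar\lambda\,k(p,\lambda)$. By (2),
$$
k(p,\lambda)=\frac{2}{L+\sqrt{L^2-4p\bar p\lambda\bar\lambda}}=\sum_{l\ge0}\frac1{l+1}\binom{2l}{l}\frac{(p\bar p\lambda\bar\lambda)^l}{L^{2l+1}}. \tag{S10}
$$
Put $x=2p-1$, $y=2\lambda-1$, and $\kappa=(\Gamma+1)/(\Gamma-1)>1$, so that $L=(\kappa-xy)/2$. Expanding the powers of $L$ gives
$$
k=\sum_{j,l\ge0}c_{jl}\,x^j(1-x^2)^l\,y^j(1-y^2)^l,\qquad c_{jl}>0.
$$
The series of absolute values is bounded on $[-1,1]^2$, because $(1-x^2)(1-y^2)\le(\kappa-|xy|)^2/\kappa^2$.

Suppose that $\nu$ represents the zero curve, and let $\tilde\nu(d\lambda)=\lambda\bar\lambda\,\nu(d\lambda)$. Then
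$$
0=\iint k\,d\tilde\nu\,d\tilde\nu=\sum_{j,l}c_{jl}\Big\{\int y^j(1-y^2)^l\,d\tilde\nu\Big\}^2.
$$
All moments of $\tilde\nu$ vanish, so $\nu=0$ on $(0,1)$. ∎

### S3. Counterexamples for Remark 1

Let $\varepsilon$ be independent of $H$, with the link as its distribution function. Let $W$ be the probability integral transform of $\varepsilon-H$. Then $\rho(p)=\mathrm{Cov}\{1(W\le p),m(H)\}$. With $I=(0,1/6]\cup(1/3,1/2]$,
$$
\mathcal L\rho:=\rho(1/6)-\rho(1/3)+\rho(1/2)=\mathrm{Cov}\{1(W\in I),m(H)\}.
$$
For $0\le m\le1$, this is at most $2/9$, with equality only if $m(H)=1(W\in I)$ almost surely.

*Bounded range.* Use the logistic link. Let $H/\log\Gamma$ take the values $1,2/3,1/3,0$ with probabilities $1/6,1/6,1/6,1/2$, and let $m$ take the values $1,0,1,0$ at these points. As $\Gamma\to\infty$, we have $\mathcal L\rho\to2/9$. By (2), $g(p,\lambda)\to\min(p,\lambda)-p\lambda$ uniformly, so $\max_\lambda|\mathcal Lg(\cdot,\lambda)|\to1/6$. Thus $\|\nu\|>1$ for large $\Gamma$, although $m$ has range one.

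*Another link.* Let $\varepsilon$ be uniform on $[0,0.1]\cup[1,1.1]$. Let $H$ be uniform on $\{0,0.7,1.4\}$, and let $m(H)=1(H=1.4)$. The variable $\varepsilon-H$ is supported on six disjoint intervals of probability $1/6$, and $m(H)=1$ on the first and third. Hence $\mathcal L\rho=2/9$.

If a two-level confounder with $0\le m\le1$ attained this value, its level would be a function of $W$. The four intervals supporting $\varepsilon-H$ would then not overlap. The level with $m=0$ would have probability $2/3$ and would occupy two intervals of $W$, each of length $1/3$. This is impossible because the complement of $I$ has a component of length $1/6$. So no probability mixture of binary curves equals this three-level curve.

### S4. Proofs of Theorem 2 and Example 1

By Lemma 1,
$$
\tau^w-\tau=E\Big\{\sigma_0^{-2}\Big(\rho_0-\sum_zw_z\rho_z\Big)\ \Big|\ R=0\Big\}.
$$
By Theorem 1, the absolute value of the integrand is at most $b_w(V)$.

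For attainment, let $\lambda(V)$ be the smallest maximizer in (4). Let $\varsigma(V)\in\{-1,1\}$ be the sign of the contrast there. Keep the law of $(Z,V)$ and draw $U\sim\mathrm{Bernoulli}\{\lambda(V)\}$. Generate $X$ from Assumption 2(iii), with $h=U\log\Gamma$ and with intercepts that give the prescribed $p_z(V)$. Set $Y_0=Y_1=\varsigma(V)\Delta U$. This law belongs to $\mathcal M(\Gamma,\Delta)$ and has $\tau^w-\tau=B(w)$. Reversing $\varsigma$ reverses the bias. ∎

For Example 1, put $\ell=\lambda+p(1-2\lambda)$. By (S10), uniformly in $(p,\lambda)$,
$$
\frac{g(p,\lambda)}{p\bar p}=\lambda\bar\lambda\big\{\theta-\theta^2\ell+\theta^3(\ell^2+p\bar p\lambda\bar\lambda)\big\}+O(\theta^4).
$$
The first two formulas follow from $\max_\lambda\lambda\bar\lambda=1/4$ and $\sigma_1^2=\sum_z\pi_zp_z\bar p_z+\pi_1\pi_2(p_1-p_2)^2$. The third rule cancels every term that is affine in $p$. The coefficient of $\theta^3p^2$ is $\lambda\bar\lambda(1-5\lambda\bar\lambda)$, whose largest absolute value is $1/16$. Linear interpolation of $p^2$ has error $(p_0-p_1)(p_0-p_2)$, which gives the third formula.

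### S5. Proof of Theorem 3

**Part (i).** The inclusion of $\tau$ follows from Lemma 1 and Theorem 1. We may allow the measures in (5) to have mass at 0 and 1, so that the ball $\|\nu\|\le\Delta$ is weak-star compact. At each covariate value, the minimax theorem of Sion (1958), for a continuous bi-affine function with one argument in a compact convex set, gives
$$
\begin{aligned}
\rho_{\max}&=\max_{\|\nu\|\le\Delta}\ \inf_{w\in\mathbb R^J}\Big[\sum_zw_z\rho_z+\int\Big\{g(p_0,\lambda)-\sum_zw_zg(p_z,\lambda)\Big\}\nu(d\lambda)\Big]\\
&=\inf_{w\in\mathbb R^J}\Big(\sum_zw_z\rho_z+\sigma_0^2b_w\Big).
\end{aligned}
$$
Enumerate the rational vectors $w$, and at each covariate value choose the best among the first $M$. This gives bounded measurable weights. Monotone convergence as $M\to\infty$ shows that $\tau_{\min}=\sup_w\{\tau^w-B(w)\}$. The other endpoint is symmetric.

**Part (ii).** We vary a binary confounder at random over small covariate cells, a device in the spirit of Robins and Ritov (1997).

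The curves allowed by $\|\nu\|\le\Delta$ are exactly the averages of $\varsigma\Delta g(\cdot,\lambda)$ under probability laws for $(\varsigma,\lambda)\in\{-1,1\}\times[0,1]$. These laws form a compact metrizable space. The constraints and objective in (5) are continuous on this space and measurable in $v$, so the two optimizers can be selected measurably.

Fix $\tau'\in[\tau_{\min},\tau_{\max}]$. A convex combination of the two optimizers gives a probability kernel $\Pi_v$ with the following properties. If
$$
\rho_z'(v)=\int\varsigma\Delta\,g\{p_z(v),\lambda\}\,d\Pi_v,\qquad \beta_0'=\beta_0^{\rm ols}-\rho_0'/\sigma_0^2,
$$
then $\rho_z'=\rho_z$ for $z\ge1$, and $E(\beta_0'\mid R=0)=\tau'$.

Put $\beta_1'=\beta_1$ and $\phi_R'=E(Y-\beta_R'X\mid V,R)$. Because $X$ is binary, its regression function is determined by means and covariances. Under $P$, therefore,
$$
E(Y\mid X,V,Z=z)=\beta_R'X+\phi_R'+\rho_z'\,\frac{X-p_z}{p_z\bar p_z}. \tag{S11}
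$$
The last term has absolute value at most $\Delta$.

For a measurable map $\xi:v\mapsto\{\varsigma(v),\lambda(v)\}$, generate $(V,Z,U,X)$ as in Section S4. Let $Y_x$ take the two values of $Y$, independently of $(X,Z)$ given $(V,U,R)$, with conditional mean
$$
\beta_R'x+\phi_R'+\varsigma(V)\Delta\{U-\lambda(V)\}.
$$
This mean is within $2\Delta$ of (S11) at $X=x$, so the construction is valid. The resulting law is in $\mathcal M(\Gamma,\Delta)$ and has target effect $\tau'$.

Call its observed-data law $P_\xi$. It has the same distribution of $(X,Z,V)$ as $P$. Its outcome regression is (S11) with $\varsigma\Delta g(p_z,\lambda)$ in place of $\rho_z'$. Since $Y$ takes two values, averaging $P_\xi(\cdot\mid V=v)$ over $\xi(v)\sim\Pi_v$ gives exactly $P(\cdot\mid V=v)$.

Represent $\Pi_v$ as the law of $\Psi(v,\omega)$, with $\Psi$ measurable and $\omega$ uniform on $[0,1]$. Partition the covariate space into $M$ sets of equal probability. On the $j$th set, let $\xi(v)=\Psi(v,\omega_j)$, where the $\omega_j$ are independent uniforms.

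Given covariates $V_1,\ldots,V_n$ in distinct sets, the mixture $E(P_\xi^n)$ and $P^n$ have the same conditional law. Their total variation distance is thus at most $\binom n2/M$. Since $P_\xi^n(\tau'\in\mathcal C_n)\ge1-a$ for every $\xi$,
$$
P^n(\tau'\in\mathcal C_n)\ge1-a-\binom n2\Big/M .
$$
Let $M\to\infty$. A union bound over the two endpoints gives the last claim. ∎

### S6. Proof of Corollary 1

Changing the sign of $m$ if necessary, Theorem 1 gives a nonzero $\nu\ge0$ on $(0,1)$. Hence $\rho(p)/\rho(p')$ is a weighted average of the ratios $g(p,\lambda)/g(p',\lambda)$, $0<\lambda<1$. Each of these ratios is attained by a binary confounder.

In the notation following (S10), let $\Omega=(y-\kappa x)^2+(\kappa^2-1)(1-x^2)$. Then $k=4/(\kappa-xy+\sqrt\Omega)$, and differentiation gives
$$
\frac{\partial\log k}{\partial x}=\frac1{1-x^2}\Big(x+\frac{y-\kappa x}{\sqrt\Omega}\Big).
$$
This is strictly increasing in $y$, so $k(p,\lambda)/k(p',\lambda)$ is strictly monotone in $\lambda$. Since $k(p,0)=\theta/(1+\theta p)$ and $k(p,1)=\theta/(1+\theta\bar p)$, part (i) follows.

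Let $o$ denote the product of odds in (6). From $1/s_+(p)=1/p+\Gamma/\bar p$ and $1/s_-(p)=\Gamma/p+1/\bar p$, we obtain
$$
\frac1{s_+(p)}-\frac1{s_+(p')}=\frac{(p-p')(\Gamma o-1)}{pp'},\qquad
\frac1{s_-(p)}-\frac1{s_-(p')}=\frac{(p-p')(o-\Gamma)}{pp'} .
$$
The open interval in (i) contains 1 exactly when these two differences have opposite signs, which is (6). If $p<p'$ and $o\le1/\Gamma$, both differences are nonnegative and the interval lies below 1, as used in Section 3.3.

Finally, the worst-case absolute log error is minimized at the geometric mean of the two endpoints. Part (iii) follows because $\sqrt{s_+s_-}=s_\Gamma$. ∎

## References

Brinch, C. N., Mogstad, M., and Wiswall, M. (2017). Beyond LATE with a discrete instrument. *Journal of Political Economy*, 125:985–1039.

Brune, O. (1931). Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency. *Journal of Mathematics and Physics*, 10:191–236.

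Cornfield, J., Haenszel, W., Hammond, E. C., Lilienfeld, A. M., Shimkin, M. B., and Wynder, E. L. (1959). Smoking and lung cancer: recent evidence and a discussion of some questions. *Journal of the National Cancer Institute*, 22:173–203.

Ding, P. and VanderWeele, T. J. (2016). Sensitivity analysis without assumptions. *Epidemiology*, 27:368–377.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270.

Heckman, J. J. and Vytlacil, E. (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica*, 73:669–738.

Li, W., Liu, J., Ding, P., and Geng, Z. (2024). Identification and multiply robust estimation of causal effects via instrumental variables from an auxiliary population. arXiv:2407.18166.

Mogstad, M., Santos, A., and Torgovitsky, A. (2018). Using instrumental variables for inference about policy relevant treatment parameters. *Econometrica*, 86:1589–1619.

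Olivas-Martinez, A. and Tchetgen Tchetgen, E. (2026). Sharp instrumental variable bounds under the marginal sensitivity model. arXiv:2610.22513.

Plackett, R. L. (1965). A class of bivariate distributions. *Journal of the American Statistical Association*, 60:516–522.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319.

Rosenbaum, P. R. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. *Biometrika*, 74:13–26.

Rosenbaum, P. R. and Krieger, A. M. (1990). Sensitivity of two-sample permutation inferences in observational studies. *Journal of the American Statistical Association*, 85:493–498.

Rosenbaum, P. R. and Rubin, D. B. (1983). Assessing sensitivity to an unobserved binary covariate in an observational study with binary outcome. *Journal of the Royal Statistical Society, Series B*, 45:212–218.

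Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176.

Tan, J., Blanchet, J., and Syrgkanis, V. (2026). Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263.

Wang, L. and Krieger, A. M. (2006). Causal conclusions are most sensitive to unobserved binary covariates. *Statistics in Medicine*, 25:2257–2271.

Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *Journal of the Royal Statistical Society, Series B*, 80:531–550.
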